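\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\inv}{\mathrm{inv}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{H\"older exponents of the mixed error for multiple eigenpairs in nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $p\ge3$ approximate eigenpairs with residual $\varepsilon$ for a nonlinear eigenvalue problem in split form, the known bounds on their joint backward error contain a condition number that depends on the eigenpairs. We study what can be said without this factor when the eigenpairs may be perturbed along with the coefficients. For bounded and uniformly regular problems, we ask for which $\alpha$ this mixed error is $\mathcal O(\varepsilon^\alpha)$, with $p$ fixed. For every family of two or more linearly independent holomorphic scalar functions, an explicit example shows that $\alpha\le1/(\lfloor p(p-1)/3\rfloor+2)$. For matrix polynomials with all coefficients perturbed, we prove the bound with $\alpha=1/(p^2-p+1)$, uniformly in the dimension. The optimal exponent for these problems is thus of order $p^{-2}$. It becomes exactly $1/p$ if a nearby invariant pair, not necessarily minimal, is accepted in place of nearby eigenpairs. Finally, for one fixed family of $44$ monomials, the optimal exponent for eigenpairs decays at least exponentially in $p$.
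\end{abstract}

\textbf{MSC Class}: 65H17, 65F15, 15A18.

\section{Introduction}

Let $f_1,\ldots,f_k$ be scalar functions and $F_1,\ldots,F_k\in\mathbb C^{n\times n}$. The nonlinear eigenvalue problem in \emph{split form} asks for pairs $(\lambda,v)$, with $v\ne0$, such that
\begin{equation}\label{eq:split}
F(\lambda)v=0,\qquad F(\lambda)=\sum_{j=1}^kf_j(\lambda)F_j.
\end{equation}
Pencils, matrix polynomials and the characteristic matrices of delay equations are of this type \cite{GutTiss}. Many solvers, Newton's method among them, return one approximate eigenpair at a time. After $p$ runs we have pairs $(\hat\lambda_i,\hat v_i)$ with unit vectors $\hat v_i$, which we collect as
\[
V=[\hat v_1,\ldots,\hat v_p],\qquad\Lambda=\diag(\hat\lambda_1,\ldots,\hat\lambda_p),\qquad R=\sum_{j=1}^kF_jVf_j(\Lambda).
\]
We would like to know whether a small residual $R$ means that a single nearby problem accounts for all of them.

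For one eigenpair, the backward error is a scaled residual norm \cite{Tisseur,AhmMehr}. Several vectors at once are treated for linear problems in \cite{KPJ,Sun,TisseurChart}, and sets of eigenvalues of nonlinear problems in \cite{KKM}. The closest work to ours is that of Gnazzo and Robol \cite{GR}. They compute the smallest norm $\eta$ of a change $[\delta F_1,\ldots,\delta F_k]$ that makes all $p$ pairs exact, and obtain
\begin{equation}\label{eq:GR}
\eta\le\|(G\odot^TV^T)^\dagger\|_2\,\|R\|_F.
\end{equation}
Here $G_{ij}=f_j(\hat\lambda_i)$, and $\odot^T$ is the row-wise Kronecker product.

The first factor in \eqref{eq:GR} cannot simply be dropped. For $F(\lambda)=\diag(0,1)-\lambda I$, the pairs $(0,e_1)$ and $(0,e_1+\varepsilon e_2)$ have residual $\varepsilon$ and $\eta=1$. This example is harmless, however, since moving one vector by $\varepsilon$ makes both pairs exact. It suggests that \eqref{eq:GR} might be freed of its condition number by letting the eigenpairs move too. We call the smallest total change in the coefficients, the eigenvalues and the eigenvectors the \emph{mixed error}, and denote it by $\theta$.

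Mixed forward--backward errors are a standard relaxation of backward errors \cite[Section~1.5]{Higham}; for roots of scalar polynomials see \cite{MVD,TTVB}. For polynomial problems of fixed size, the \L ojasiewicz inequality gives $\theta=\mathcal O(\|R\|_F^\alpha)$ for some $\alpha>0$, but its general effective versions only guarantee an exponentially small $\alpha$ \cite{JKS}. The exponent $1/n$ in eigenvalue perturbation theory \cite{Elsner} might instead suggest $\alpha=1/p$. We are not aware of earlier work on the optimal exponent for a set of eigenpairs.

We prove three results. They concern fixed $p\ge3$, and data that are bounded and uniformly regular in the sense of Definition~\ref{def:exponent}.
\begin{enumerate}
\item For any $k\ge2$ linearly independent holomorphic functions $f_j$, a bound $\theta=\mathcal O(\|R\|_F^\alpha)$ requires $\alpha\le1/\nu_p$, where
\begin{equation}\label{eq:nu}
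\nu_p:=\left\lfloor\frac{p(p-1)}3\right\rfloor+2
\end{equation}
(Theorem~\ref{thm:lower}). Ten eigenpairs with residual $\varepsilon$ can thus have a mixed error of order at least $\varepsilon^{1/32}$.
\item For $f_j(\lambda)=\lambda^{j-1}$ the bound holds with $\alpha=1/(p^2-p+1)$, uniformly in $n$ (Theorem~\ref{thm:upper}). This determines the optimal exponent within a factor of three. For invariant pairs of the same problems, the optimal exponent is $1/p$ (Theorem~\ref{thm:invariant}).
\item The second result does not extend to all split forms. For one fixed set of $44$ monomials there is $c>0$ such that $\alpha\le2^{-cp}$ is necessary for all large $p$ (Theorem~\ref{thm:lacunary}).
\end{enumerate}

Section~\ref{sec:mixed} contains the definitions and the lower bounds that hold for all split forms. Section~\ref{sec:polynomial} gives the upper bounds for matrix polynomials, and Section~\ref{sec:lacunary} the exponential example.

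\section{Mixed errors for nonlinear eigenvalue problems}\label{sec:mixed}

From now on, $f=(f_1,\ldots,f_k)$ is a family of $k\ge2$ linearly independent holomorphic functions on a connected open set $\Omega\subseteq\mathbb C$. For polynomials we take $\Omega=\mathbb C$.

\subsection{Mixed errors for given eigenpairs}

\begin{definition}\label{def:mixed}
Consider all $\delta F_j\in\mathbb C^{n\times n}$, $\tilde V\in\mathbb C^{n\times p}$, and $\tilde M\in\mathbb C^{p\times p}$ with spectrum in $\Omega$, such that
\begin{equation}\label{eq:exact}
\sum_{j=1}^k(F_j+\delta F_j)\tilde Vf_j(\tilde M)=0.
\end{equation}
The \emph{mixed error} $\theta(F,V,\Lambda)$ is the infimum of
\[
\|[\delta F_1,\ldots,\delta F_k]\|_F+\|\tilde V-V\|_F+\|\tilde M-\Lambda\|_F
\]
over the solutions with $\tilde M$ diagonal. The infimum over all solutions is denoted by $\theta_\inv(F,V,\Lambda)$.

For a matrix $A$, we define $\theta(A,V,\Lambda)$ and $\theta_\inv(A,V,\Lambda)$ in the same way, with the equation $\tilde A\tilde V=\tilde V\tilde M$ and the first term $\|\tilde A-A\|_F$.
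\end{definition}

Equation \eqref{eq:exact} says that $(\tilde V,\tilde M)$ is an invariant pair \cite{BK}. As in \cite[Section~3.1.1]{GR}, we do not require it to be minimal. In particular, perturbed eigenpairs may coincide.

\begin{remark}\label{rem:basic}
We have $\theta_\inv\le\theta\le\eta$. The choice $\tilde V=0$ gives $\theta\le\sqrt p$, while perturbations of size less than $1$ leave all columns nonzero. For an invertible diagonal $\Delta$, the substitution $(\tilde V,\tilde M)\mapsto(\tilde V\Delta,\Delta^{-1}\tilde M\Delta)$ preserves \eqref{eq:exact}. Hence we may work with columns whose norms lie between two positive constants: normalizing them changes the residual and both errors by bounded factors.
\end{remark}

\begin{definition}\label{def:exponent}
Let $K\subset\Omega$ be compact and $\kappa\ge1$. The data $(F,V,\Lambda)$ are \emph{$(K,\kappa)$-bounded} if $V$ has unit columns, all $\hat\lambda_i$ lie in $K$, all $\|F_j\|_2\le\kappa$, and $\|F(\lambda_0)^{-1}\|_2\le\kappa$ for some $\lambda_0\in K$.

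An exponent $\alpha\ge0$ is \emph{admissible} for $f$ and $p$ if for all $K$ and $\kappa$ there is a constant $C$, independent of $n$, such that $\theta\le C\|R\|_F^\alpha$ for all $(K,\kappa)$-bounded data with $p$ pairs. We denote by $\alpha_p(f)$ the supremum of the admissible exponents, and by $\alpha^\inv_p(f)$ its analogue for $\theta_\inv$.
\end{definition}

No assumption is made on the separation of the $\hat\lambda_i$ or on the conditioning of $V$. The next lemma transfers examples from matrices to any split form. Its proof uses the classical construction of a matrix root by contraction; see \cite{Markus} for this circle of ideas.

\begin{lemma}\label{lem:transfer}
Fix $f$, $n$, $p$ and $b\ge1$. There are $K$, $\kappa$ and $c,C>0$ with the following property. For all $(A,V,\Lambda)$ with $\|A\|_2,\|\Lambda\|_2\le b$ and unit columns in $V$, there are $(K,\kappa)$-bounded data $(F,V,\Lambda')$ such that
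\[
\|R\|_F\le C\|AV-V\Lambda\|_F,\qquad\theta(F,V,\Lambda')\ge c\,\theta(A,V,\Lambda).
\]
The second inequality also holds for $\theta_\inv$.
\end{lemma}

\begin{proof}
Choose $\lambda_*$ at which $f_1$ and $(f_2/f_1)'$ do not vanish. For small $r>0$, the function $\phi=(f_2/f_1-(f_2/f_1)(\lambda_*))/r$ maps a neighborhood of $\lambda_*$, free of zeros of $f_1$, biholomorphically onto a neighborhood of the disc $|z|\le4b$. Set
\[
F(\lambda)=f_1(\lambda)\,(A-\phi(\lambda)I),\qquad\Lambda'=\phi^{-1}(\Lambda).
\]
This $F$ has the form \eqref{eq:split}, and $R=(AV-V\Lambda)f_1(\Lambda')$. We take $K=\phi^{-1}(\{|z|\le2b\})$ and $\lambda_0=\phi^{-1}(2b)$.

Consider a solution of \eqref{eq:exact} at distance $\delta$ from these data. Since $\theta\le\sqrt p$, we may assume that $\delta$ is small. Then $Z=\phi(\tilde M)=\Lambda+\mathcal O(\delta)$ has norm at most $2b$, and it is diagonal if $\tilde M$ is. Write
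\[
\sum_{j=1}^k\delta F_j\cdot(f_j/f_1)(\phi^{-1}(z))=\sum_{l\ge0}E_lz^l,\qquad\|E_l\|_2\le\mathcal O(\delta)(4b)^{-l},
\]
where the bound is Cauchy's estimate. Multiplying \eqref{eq:exact} by $f_1(\tilde M)^{-1}$ gives $A\tilde V-\tilde VZ+\sum_lE_l\tilde VZ^l=0$. The map $X\mapsto A+\sum_lE_lX^l$ is a contraction of the ball $\|X\|_2\le2b$, with a fixed point $\tilde A=A+\mathcal O(\delta)$. For $Y=\tilde A\tilde V-\tilde VZ$ we obtain
\[
Y=\sum_{l\ge1}E_l(\tilde A^l\tilde V-\tilde VZ^l)=\sum_{l\ge1}E_l\sum_{i=0}^{l-1}\tilde A^iYZ^{l-1-i}.
\]
Thus $\|Y\|_2\le\mathcal O(\delta)\|Y\|_2$, so $Y=0$. The triple $(\tilde A,\tilde V,Z)$ is an exact solution at distance $\mathcal O(\delta)$ from $(A,V,\Lambda)$.
\end{proof}

\subsection{An explicit lower bound for the mixed error}

\begin{theorem}\label{thm:lower}
For every $f$ and $p\ge3$ there are $K$, $\kappa$ and $c,C>0$ such that, for all small $\rho>0$, some $(K,\kappa)$-bounded data with $n=p$ satisfy
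\[
\|R\|_F\le C\rho^{\nu_p},\qquad\theta\ge c\rho.
\]
In particular, $\alpha_p(f)\le1/\nu_p$.
\end{theorem}

The example places the eigenvalues on about $2p/3$ different scales. All pairs but one are exact, and the remaining residual is a product of about $2p/3$ distances between eigenvalues, which makes the exponent quadratic. A trace argument forces two perturbed eigenvalues to coincide. The eigenvectors are chosen so that a coincidence on one scale forces one on a coarser scale, and on the coarsest scale none is possible.

\begin{proof}
By Lemma~\ref{lem:transfer} and Remark~\ref{rem:basic}, it suffices to give an example for matrices. Let $m=\lfloor p/3\rfloor$, $q=p-m$, and
\[
\mathcal Z=\{-\rho^2\}\cup\{\rho^{2j}:1\le j<m\}\cup\{l\rho^{2m}:0\le l\le p-2m\}.
\]
This set has $q+1$ elements. We assign \emph{level} $1$ to $-\rho^2$, level $j$ to $\rho^{2j}$, and level $m$ to the points $l\rho^{2m}$. Let $\chi(\lambda)=\prod_{z\in\mathcal Z\setminus\{0\}}(\lambda-z)$, and let $C_\chi$ be its $q\times q$ companion matrix, with ones on the superdiagonal and the coefficients in the last row. With $a_j=\rho^{2j-1}$ and $a=(a_1,\ldots,a_m)^T$, define
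\[
A=\begin{bmatrix}\diag(a)&-ae_1^T\\0&C_\chi\end{bmatrix}\in\mathbb R^{p\times p},\qquad
w(z)=\Big(\frac{a_1}{a_1-z},\ldots,\frac{a_m}{a_m-z},\,1,z,\ldots,z^{q-1}\Big)^T.
\]
Then $(A-zI)w(z)=-\chi(z)e_p$ and $Ae_j=a_je_j$ for $j\le m$. The $p$ approximate eigenpairs are
\[
(z,w(z))\quad\text{for }z\in\mathcal Z,\qquad(a_j,e_j)\quad\text{for }2\le j\le m.
\]
The matrix and the vectors stay bounded as $\rho\to0$, and the vectors have norm at least $1$. The only nonzero residual belongs to $z=0$, and its norm is
\[
|\chi(0)|=(p-2m)!\;\rho^{\,2+m(m-1)+2m(p-2m)}.
\]
The exponent is $2+m(2p-3m-1)$, which equals $\nu_p$ in each of the cases $p=3m$, $3m+1$, $3m+2$.

We need two properties of the entries $w_j(z)=a_j/(a_j-z)$, $j\le m$, for small $\rho$.
\begin{itemize}
\item[(a)] If $z\ne z'$ in $\mathcal Z$ and the smaller of their levels is $j$, then $|w_j(z)-w_j(z')|\ge\rho/2$. Indeed, both points are $\mathcal O(\rho^{2j})$, their distance is at least $(1-o(1))\rho^{2j}$, and
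\[
w_j(z)-w_j(z')=\frac{a_j(z-z')}{(a_j-z)(a_j-z')}.
\]
\item[(b)] If $2\le j\le m$, then $w_j(-\rho^2)>0$ and $w_j(\rho^{2j-2})=\rho/(\rho-1)<-\rho$.
\end{itemize}

Suppose that $\theta(A,V,\Lambda)=o(\rho)$ along a sequence $\rho\to0$. Then a matrix $\tilde A=A+o(\rho)$ has exact eigenpairs $(\tilde z,\tilde w_z)$ and $(\tilde a_j,\tilde e_j)$ within $o(\rho)$ of the given ones. After a similarity of the form $I+o(\rho)$, we may assume that $\tilde e_j=e_j$ for $2\le j\le m$. We also rescale each $\tilde w_z$ so that its entry $m+1$ equals $1$.

\emph{Two eigenvalues coincide.} The trace of $A$ exceeds the sum of the $p$ approximate eigenvalues by $a_1=\rho$. Hence the $p$ perturbed eigenvectors cannot be a basis of $\mathbb C^p$. Eigenspaces of distinct eigenvalues form a direct sum, so the vectors that belong to some eigenvalue $\mu$ are linearly dependent. The vectors $e_2,\ldots,e_m$ together with any single $\tilde w_z$ are independent. Therefore
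\[
\mathcal I=\{z\in\mathcal Z:\tilde z=\mu\}
\]
has at least two elements, and $\mu=o(\rho)$.

\emph{Passing to a quotient.} Let $\Pi:\mathbb C^p\to\mathbb C^{q+1}$ delete the entries $2,\ldots,m$, and set $B=\Pi(\tilde A-\mu I)\Pi^T$. Since $\ker\Pi$ is invariant under $\tilde A$, we have $\Pi(\tilde A-\mu I)=B\Pi$. For $u=(x,0,y_2,\ldots,y_q)^T$, the first $q$ entries of $\Pi A\Pi^Tu$ are $\rho x,y_2,\ldots,y_q$. It follows that
\begin{equation}\label{eq:hyperplane}
\|Bu\|_2\ge\tfrac12\rho\|u\|_2\quad\text{whenever }u_2=0.
\end{equation}
For $z\in\mathcal I$, the vector $\Pi\tilde w_z$ lies in $\ker B$ and has second entry $1$. By \eqref{eq:hyperplane}, these vectors are all equal and span $\ker B$. Moreover, the $q$ nonzero singular values of $B$ are at least $\rho/2$.

Let $j$ be the smallest level that occurs in $\mathcal I$. Take distinct $z,z'\in\mathcal I$, with $z$ of level $j$. The difference $\tilde w_z-\tilde w_{z'}$ is a combination of $e_2,\ldots,e_m$ and is annihilated by $\tilde A-\mu I$. By (a), its entry $j$ is nonzero. We conclude that $j\ge2$ and $\tilde a_j=\mu$.

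\emph{The coarser scales.} Row $j$ of $\tilde A-\mu I$ now vanishes in the columns $2,\ldots,m$. We can write it as $\beta^T\Pi$, where $\|\beta\|_2\le a_j+o(\rho)=o(\rho)$. This row annihilates $\tilde w_z$ for $z\in\mathcal I$, so $\beta^T$ annihilates $\ker B$. Thus $\beta^T=\gamma^TB$, with $\gamma^T=\beta^TB^\dagger=o(1)$. In other words,
\[
(e_j^T-\gamma^T\Pi)(\tilde A-\mu I)=0.
\]
For $\zeta\in\mathcal Z\setminus\mathcal I$, we apply this identity to $\tilde w_\zeta$ and divide by $\tilde\zeta-\mu\ne0$, to get
\[
e_j^T\tilde w_\zeta=\gamma^T\Pi\tilde w_\zeta.
\]
The points $-\rho^2$ and $\rho^{2j-2}$ have level less than $j$, so neither is in $\mathcal I$. For both, $\Pi\tilde w_\zeta=(1,1,0,\ldots,0)^T+\mathcal O(\rho)$. Subtracting the two equations gives $w_j(-\rho^2)-w_j(\rho^{2j-2})=o(\rho)$, which contradicts (b).
\end{proof}

\subsection{Invariant pairs}

For invariant pairs we only need the trace argument.

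\begin{lemma}\label{lem:invlower}
For every $f$ and $p\ge3$ we have $\alpha_p^\inv(f)\le1/p$.
\end{lemma}

\begin{proof}
Let $A$ be the companion matrix of $\lambda^p-\rho\lambda^{p-1}$, and let $\omega$ be a primitive $p$th root of unity. Take $\hat\lambda_i=\rho\omega^i$ and $\hat v_i=(1,\hat\lambda_i,\ldots,\hat\lambda_i^{p-1})^T$. The residual is $\mathcal O(\rho^p)$. Suppose that $\tilde A\tilde V=\tilde V\tilde M$ with perturbations $o(\rho)$, along a sequence $\rho\to0$. Since $\tilde M/\rho\to\diag(\omega^i)$, the matrix $\tilde M$ has $p$ distinct eigenvalues, with eigenvectors $u_i=e_i+o(1)$. The vectors $\tilde Vu_i=e_1+o(1)$ are nonzero, so $\tilde A$ has the same $p$ eigenvalues. This is impossible, because $\tr\tilde A=\rho+o(\rho)$ and $\tr\tilde M=o(\rho)$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Polynomial eigenvalue problems}\label{sec:polynomial}

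In this section $f=(1,\lambda,\ldots,\lambda^d)$ with $d\ge1$. Implied constants may depend on $p$, $d$ and the bounds on the data, but not on $n$. Perturbations and residuals are measured in the Frobenius norm. Since $\theta\le\sqrt p$, it is enough to treat small nonzero residuals.

\subsection{Reduction to the standard eigenvalue problem}

We use the known fact that a perturbed companion matrix can be returned to companion form by a similarity close to the identity; see \cite{VDD,EM}.

\begin{lemma}\label{lem:linearize}
Let $\alpha>0$. Suppose that $\theta(A,V,\Lambda)\le C\|AV-V\Lambda\|_F^\alpha$ whenever $V$ has $p$ unit columns, where $C$ depends only on $p$ and on a bound for $\|A\|_2$ and $\|\Lambda\|_2$. Then $\alpha$ is admissible for $f$ and $p$. The same holds for $\theta_\inv$.
\end{lemma}

\begin{proof}
Take $(K,\kappa)$-bounded data with small $\varepsilon=\|R\|_F$. Since
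\[
\kappa^{-1}\le\|F(\lambda_0)\hat v_i\|_2\le\varepsilon+\mathcal O(|\hat\lambda_i-\lambda_0|),
\]
the diagonal matrix $M=(\Lambda-\lambda_0I)^{-1}$ and its inverse are bounded. The polynomial
\[
P(z)=z^dF(\lambda_0)^{-1}F(\lambda_0+1/z)=\sum_{j=0}^dz^jP_j
\]
is monic, with $\|P_j\|_2=\mathcal O(1)$ and $\sum_jP_jVM^j=\mathcal O(\varepsilon)$. Let $A$ be its block companion matrix, with last block row $-[P_0,\ldots,P_{d-1}]$. Let $X$ have the block rows $V,VM,\ldots,VM^{d-1}$. Then $AX-XM=\mathcal O(\varepsilon)$. By assumption and Remark~\ref{rem:basic}, there is a solution of $\tilde A\tilde X=\tilde X\tilde M$ within $\mathcal O(\varepsilon^\alpha)$ of $(A,X,M)$.

Put $E=[I,0,\ldots,0]$, and let $S$ have the block rows $E,E\tilde A,\ldots,E\tilde A^{d-1}$. Then $S=I+\mathcal O(\varepsilon^\alpha)$. Define $\tilde P_d=I$ and
\[
[\tilde P_0,\ldots,\tilde P_{d-1}]=-E\tilde A^dS^{-1}=[P_0,\ldots,P_{d-1}]+\mathcal O(\varepsilon^\alpha).
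\]
We have $\sum_j\tilde P_jE\tilde A^j=0$. Multiplying by $\tilde X$ gives $\sum_j\tilde P_j\tilde V\tilde M^j=0$, where $\tilde V=E\tilde X$. Therefore $(\tilde V,\lambda_0I+\tilde M^{-1})$ is an invariant pair of $F(\lambda_0)\sum_j(\lambda-\lambda_0)^{d-j}\tilde P_j$. These data are within $\mathcal O(\varepsilon^\alpha)$ of the original ones, and $\lambda_0I+\tilde M^{-1}$ is diagonal if $\tilde M$ is.
\end{proof}

\subsection{Upper bounds for the mixed error}

We merge eigenvalues only when they are much closer to each other than to the rest. For a nonempty $\mathcal C\subseteq\{1,\ldots,p\}$, set
\[
\diam\mathcal C=\max_{i,l\in\mathcal C}|\hat\lambda_i-\hat\lambda_l|,\qquad
\gap\mathcal C=\min\big(\{1\}\cup\{|\hat\lambda_i-\hat\lambda_l|:i\in\mathcal C,\ l\notin\mathcal C\}\big).
\]

\begin{lemma}\label{lem:clusters}
Let $0<t\le1/2$. There is a partition $\mathcal C_1,\ldots,\mathcal C_q$ of $\{1,\ldots,p\}$, with centers $\mu_r\in\{\hat\lambda_i:i\in\mathcal C_r\}$, such that for every $r$
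\[
\diam\mathcal C_r<t^2\gap\mathcal C_r,\qquad\prod_{s\ne r}|\mu_r-\mu_s|\ge(t^2/6)^{q(q-1)/2}.
\]
\end{lemma}

\begin{proof}
Call $\mathcal C$ \emph{tight} if $\diam\mathcal C<t^2\gap\mathcal C$. Two tight sets that intersect are nested. Indeed, indices $i\in\mathcal C\cap\mathcal C'$, $l\in\mathcal C\setminus\mathcal C'$ and $l'\in\mathcal C'\setminus\mathcal C$ would make each of $|\hat\lambda_i-\hat\lambda_l|$ and $|\hat\lambda_i-\hat\lambda_{l'}|$ smaller than the other. Every set $\{l:\hat\lambda_l=\hat\lambda_i\}$ is tight, so the maximal tight sets form a partition. We choose their centers arbitrarily.

Fix $r$. Let $d_1\le\cdots\le d_{q-1}$ be the distances from $\mu_r$ to the other centers, and put $d_q=\infty$. Suppose that $d_j<t^2D/6$ for some $j<q$, where $D=\min(1,d_{j+1})$. Let $\mathcal U$ be the union of $\mathcal C_r$ and the clusters of the $j$ nearest centers. The eigenvalues in $\mathcal U$ are within $(1+t^2)d_j$ of $\mu_r$. All others are at distance at least $(1-t^2)d_{j+1}$ from $\mu_r$. Hence $\diam\mathcal U<t^2D/2$ and $\gap\mathcal U\ge D/2$. So $\mathcal U$ is tight, contrary to the maximality of $\mathcal C_r$.

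We conclude that $d_j\ge(t^2/6)\min(1,d_{j+1})$. By downward induction $d_j\ge(t^2/6)^{q-j}$, and the product bound follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For $f=(1,\lambda,\ldots,\lambda^d)$ and $p\ge2$, the exponent $1/(p^2-p+1)$ is admissible.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linearize}, we may consider a matrix $A$ with $\|AV-V\Lambda\|_F=t^{p^2-p+1}$, where $t$ is small. We have to show that $\theta(A,V,\Lambda)=\mathcal O(t)$. Take the partition of Lemma~\ref{lem:clusters}, and write $g_r=\gap\mathcal C_r$.

\emph{A basis for each cluster.} Apply the Gram--Schmidt process with column pivoting to the vectors $\hat v_i$, $i\in\mathcal C_r$. Stop when all of them are within $t$ of the span of the selected ones. The selected columns factor as $W_rT_r$, where $W_r$ has orthonormal columns. The matrix $T_r$ is upper triangular, with $|(T_r)_{ii}|\ge t$ and $|(T_r)_{il}|\le|(T_r)_{ii}|$. Factoring out its diagonal shows that $\|T_r^{-1}\|_2=\mathcal O(1/t)$.

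Let $\Lambda_r$ contain the selected eigenvalues, and set $M_r=T_r\Lambda_rT_r^{-1}$. Then
\begin{equation}\label{eq:state}
M_r-\mu_rI=\mathcal O(tg_r),\qquad R_r:=AW_r-W_rM_r=\mathcal O(\tau),\qquad\tau:=t^{q(q-1)+1}.
\end{equation}
For the second estimate, note that if $q=p$ then all $T_r=1$ and $\tau=t^{p^2-p+1}$. If $q<p$, then $R_r=\mathcal O(t^{p^2-p})$ and $p^2-p\ge q(q-1)+1$.

\emph{Merging the eigenvalues in a cluster.} We replace $M_r$ by $\mu_rI$ without increasing the order of the residuals. Put $N_r=M_r-\mu_rI$ and, for $s\ne r$,
\[
A^+=A-W_rN_rW_r^\dagger,\qquad W_s^+=W_s+W_rX_s,\qquad X_s=N_rW_r^\dagger W_s(\mu_rI-M_s)^{-1}.
\]
Both $g_r$ and $g_s$ are at most $|\mu_r-\mu_s|$. By \eqref{eq:state}, the inverse exists and has spectral norm at most $2/|\mu_r-\mu_s|$, and so $X_s=\mathcal O(t)$. Direct substitution gives
\[
A^+W_r-\mu_rW_r=R_r,\qquad A^+W_s^+-W_s^+M_s=R_s+R_rX_s.
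\]
Thus \eqref{eq:state} is preserved, the other $M_s$ are unchanged, and $A$ and the $W_s$ change by $\mathcal O(t)$. In particular, the singular values of every $W_s$ remain $1+\mathcal O(t)$. We perform this step for $r=1,\ldots,q$ in turn, and keep the names $A$ and $W_r$ for the results.

\emph{The final correction.} With $W=[W_1,\ldots,W_q]$ and $M=\diag(\mu_1I,\ldots,\mu_qI)$, we now have $AW-WM=\mathcal O(\tau)$. Let $x$ be a unit vector, partitioned like $W$, and choose a block with $\|x_r\|_2\ge q^{-1/2}$. For $\pi(z)=\prod_{s\ne r}(z-\mu_s)$, a telescoping sum gives $\pi(A)W-W\pi(M)=\mathcal O(\tau)$. Hence
\[
\pi(A)Wx=\pi(\mu_r)W_rx_r+\mathcal O(\tau).
\]
Here $\|\pi(A)\|_2=\mathcal O(1)$, and $|\pi(\mu_r)|$ is at least a constant times $\tau/t$ by Lemma~\ref{lem:clusters}. For small $t$, it follows that $W$ has full column rank and $\|W^\dagger\|_2=\mathcal O(t/\tau)$. The matrix
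\[
\tilde A=A-(AW-WM)W^\dagger=A+\mathcal O(t)
\]
satisfies $\tilde AW_r=\mu_rW_r$ for all $r$. For $i\in\mathcal C_r$, the vector $\hat v_i$ is within $\mathcal O(t)$ of the range of $W_r$, and $|\hat\lambda_i-\mu_r|\le t^2$. This gives the required eigenpairs of $\tilde A$.
\end{proof}

\begin{corollary}\label{cor:order}
For $f=(1,\lambda,\ldots,\lambda^d)$ and $p\ge3$,
\[
\left\lfloor\frac{p(p-1)}3\right\rfloor+2\le\frac1{\alpha_p(f)}\le p(p-1)+1.
\]
Moreover, $\alpha_3(f)=1/4$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Since $\nu_3=4$, it remains to show that $\theta(A,V,\Lambda)=\mathcal O(t)$ for three pairs with residual $t^4$.

If $\sigma_3(V)\ge t^3$, we subtract $(AV-V\Lambda)V^\dagger$ from $A$. If two of the vectors span lines at an angle of at most $t$, their eigenvalues differ by $\mathcal O(t)$. We then discard one of these two pairs, correct the remaining two as in the proof of Theorem~\ref{thm:upper}, and restore the discarded pair as a scaled copy of its neighbor.

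Otherwise, a change of size $\mathcal O(t^3)$ puts the three vectors in a plane, with residual $\mathcal O(t^3)$. In orthonormal coordinates on that plane, the numbers $s_{il}=\det[\hat v_i,\hat v_l]$, $i\ne l$, have modulus at least $t/2$. Label the pairs so that $|s_{12}|$ is the largest. Applying $A-\hat\lambda_3I$ to the identity $s_{23}\hat v_1+s_{31}\hat v_2+s_{12}\hat v_3=0$ gives
\[
s_{23}(\hat\lambda_1-\hat\lambda_3)\hat v_1+s_{31}(\hat\lambda_2-\hat\lambda_3)\hat v_2=\mathcal O(|s_{12}|t^3).
\]
Since $\|[\hat v_1,\hat v_2]^\dagger\|_2=\mathcal O(1/|s_{12}|)$, the three eigenvalues agree up to $\mathcal O(t^2)$. The same bound shows that $A-\hat\lambda_3I$ is $\mathcal O(t)$ on the plane. A perturbation of that size makes the whole plane part of an eigenspace.
\end{proof}

\subsection{Invariant pairs}

\begin{theorem}\label{thm:invariant}
For $f=(1,\lambda,\ldots,\lambda^d)$ and $p\ge3$, we have $\alpha_p^\inv(f)=1/p$, and the supremum is attained.
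\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:invlower} and~\ref{lem:linearize}, it suffices to show that $\theta_\inv(A,V,\Lambda)=\mathcal O(t)$ when $\|AV-V\Lambda\|_F=t^p$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$, extended by zeros. Let $r\le p$ be the first index with $\sigma_{r+1}\le t\sigma_r$. As $\sigma_1\ge1$, we have $\sigma_r\ge t^{p-1}$.

Let $\tilde V$ be the truncation of the singular value decomposition of $V$ to rank $r$. Both $\tilde V-V$ and $Y=A\tilde V-\tilde V\Lambda$ are $\mathcal O(t\sigma_r)$. With $Q=\tilde V^\dagger\tilde V$, set
\[
\tilde A=A-Y\tilde V^\dagger,\qquad\tilde M=\Lambda+\tilde V^\dagger Y(I-Q).
\]
Both corrections are $\mathcal O(t)$. Since $Y(I-Q)=-\tilde V\Lambda(I-Q)$, we obtain
\[
\tilde A\tilde V-\tilde V\tilde M=(I-\tilde V\tilde V^\dagger)Y(I-Q)=0.\qedhere
\]
\end{proof}

\begin{remark}
The matrix example of Theorem~\ref{thm:lower} has $\theta\ge c\rho$ and, by the last proof, $\theta_\inv=\mathcal O(\rho^{\nu_p/p})$. Here $\nu_p/p>1$ grows like $p/3$. The same data can thus be far closer to an exact invariant pair than to exact eigenpairs.
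\end{remark}

\section{Lacunary polynomial eigenvalue problems}\label{sec:lacunary}

Lemma~\ref{lem:linearize} may change every coefficient of the polynomial. If some powers of $\lambda$ are absent from the split form, their coefficients must remain zero, and the exponent can be much smaller.

Let $q_1,\ldots,q_{40}$ be distinct odd primes, and set
\[
N=2q_1\cdots q_{40},\qquad J=\{0,1,N,N+1\}\cup\{N/q_1,\ldots,N/q_{40}\}.
\]

\begin{theorem}\label{thm:lacunary}
For the $44$ monomials $f=(\lambda^j)_{j\in J}$ and all $p\ge7N^3$,
\[
\alpha_p(f)\le2^{-\lfloor p/(7N^3)\rfloor}.
\]
\end{theorem}

The number $N$ is enormous, so the result is purely asymptotic. What matters is that the functions do not depend on $p$. We start from repeated squaring, the usual source of extreme \L ojasiewicz exponents (compare \cite{JKS}). We express it by a fixed number of matrix equations, and then by rank conditions. This second step is a variant of the von Staudt construction, whose matrix version is described in \cite{KPY}. Finally, we enforce the rank conditions through eigenpairs whose eigenvalues are free to move.

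Throughout the section, $m\ge1$ is fixed, and $o(\rho)$ refers to an arbitrary sequence $\rho\to0^+$.

\subsection{Repeated squaring through matrix equations}

Consider the following nine equations in nine unknown $m\times m$ matrices:
\begin{equation}\label{eq:system}
\begin{aligned}
HS&=C_1,&\quad S(H+I)&=C_1,&\quad UH&=C_2,\\
(H+I)U&=C_2,&HD&=C_3,&DH&=C_3,\\
SD&=C_4,&C_4U&=C_5,&DD&=C_5.
\end{aligned}
\end{equation}
We give the unknowns the values
\[
H=\diag(m,m-1,\ldots,1),\qquad S=U^T=\sum_{j=1}^{m-1}e_je_{j+1}^T,\qquad D=\diag(\rho,\rho^2,\rho^4,\ldots,\rho^{2^{m-1}}),
\]
and $C_1=HS$, $C_2=UH$, $C_3=HD$, $C_4=SD$, $C_5=SDU$. The first eight equations hold, and $D^2-C_5=\rho^{2^m}e_me_m^T$. All nine matrices are triangular with nonnegative diagonal.

\begin{lemma}\label{lem:squaring}
The system \eqref{eq:system} has no exact solution within $o(\rho)$ of these values.
\end{lemma}

\begin{proof}
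Given such a solution, we apply a similarity that makes $\tilde H$ diagonal, with entries $\tilde h_j=m+1-j+o(1)$. Then $\tilde D$, which commutes with $\tilde H$, is diagonal too, with entries $\tilde d_j$. The first four equations give
\[
(\tilde h_i-\tilde h_j-1)\tilde S_{ij}=0,\qquad(\tilde h_j-\tilde h_i-1)\tilde U_{ij}=0.
\]
So $\tilde S$ is supported on the superdiagonal, and $\tilde U$ on the subdiagonal. The relation $\tilde D^2=\tilde S\tilde D\tilde U$ now reads $\tilde d_m^2=0$ and $\tilde d_j^2=\tilde S_{j,j+1}\tilde d_{j+1}\tilde U_{j+1,j}$ for $j<m$. Hence $\tilde D=0$, whereas $\|D\|_2\ge\rho$.
\end{proof}

\subsection{Rank conditions}

Fix $n\ge2m$. Let $a$ range over the ten symbols $I,H,S,U,D,C_1,\ldots,C_5$, with the values above. For $i,j\in\{1,2\}$, define
\[
X_a^{ij}=\diag(e_ie_j^T\otimes a,\,0_{n-2m})\in\mathbb C^{n\times n},\qquad e_i,e_j\in\mathbb C^2.
\]
These are $40$ matrices. We use the abbreviations $X_{H+I}^{ij}=X_H^{ij}+X_I^{ij}$, $Y_I^{ij}=X_I^{ij}$, and $Y_a^{ij}=X_I^{ij}+X_a^{ij}$ for the other nine symbols. The following are called \emph{test sums}:
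\begin{enumerate}
\item[(i)] $Y_a^{ij}$, for all $a,i,j$;
\item[(ii)] $Y_a^{ij}+X_I^{i,3-j}$ and $Y_a^{ij}+X_I^{3-i,j}$, for all $a,i,j$;
\item[(iii)] $X_I^{11}+X_a^{21}+X_b^{12}+X_c^{22}$, for each equation $ab=c$ in \eqref{eq:system}, and for the equations $Ia=a$ and $aI=a$ with $a$ any of the ten symbols.
\end{enumerate}
Each test sum is the sum over a nonempty subset of the $40$ matrices. Recall that
\begin{equation}\label{eq:schur}
\rank\begin{bmatrix}I&b\\a&c\end{bmatrix}=m+\rank(c-ab).
\end{equation}
Thus, for $\rho\ge0$, every test sum has rank exactly $m$, except possibly the one for $DD=C_5$. That sum has rank $m$ once $C_5$ is replaced by $D^2$, a change of norm $\rho^{2^m}$.

\begin{lemma}\label{lem:rank}
There are no matrices $\tilde X_a^{ij}=X_a^{ij}+o(\rho)$ for which all test sums have rank at most $m$.
\end{lemma}

\begin{proof}
Suppose that there are. By (i), each $\tilde Y_a^{ij}$ has rank exactly $m$. Its column and row spaces are within $o(\rho)$ of those of $Y_a^{ij}$, because $\sigma_m(Y_a^{ij})$ stays away from zero.

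If two matrices of rank $m$ have row spaces with trivial intersection, the column space of their sum is the sum of their column spaces. If their sum has rank at most $m$, they therefore have the same column space. By (ii), the matrices $\tilde X_I^{i1}$ and $\tilde X_I^{i2}$ have a common column space, and all $\tilde Y_a^{ij}$ share it. By the transposed argument, the row space of $\tilde Y_a^{ij}$ depends only on $j$.

We multiply all matrices on the left and on the right by two factors of the form $I+o(\rho)$ that map these spaces to the corresponding coordinate spaces. This gives
\[
\tilde X_a^{ij}=\diag(e_ie_j^T\otimes\tilde a^{ij},\,0),\qquad\tilde a^{ij}=a+o(\rho).
\]
With further block diagonal factors $I+o(\rho)$, we arrange that $\tilde I^{11}=\tilde I^{12}=\tilde I^{21}=I$. By \eqref{eq:schur}, the conditions (iii) become $\tilde a^{21}\tilde b^{12}=\tilde c^{22}$. The equations $Ia=a$ and $aI=a$ give $\tilde a^{12}=\tilde a^{21}=\tilde a^{22}$. These common values solve \eqref{eq:system}, contrary to Lemma~\ref{lem:squaring}.
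\end{proof}

\subsection{From rank conditions to eigenpairs}

\begin{proof}[Proof of Theorem~\ref{thm:lacunary}]
Let $m=\lfloor p/(7N^3)\rfloor$, $L=2mN+1$ and $n=2m+2L$. Enumerate the matrices $X_a^{ij}$ as $X_1,\ldots,X_{40}$, and define
\[
F(\lambda)=\sum_{l=1}^{40}g_l(\lambda)X_l+(\lambda^N-1)\diag(I_{2m},I_L,\lambda I_L),\qquad
g_l(\lambda)=\frac{\lambda^{N/q_l}-1}{e^{2\pi\mathrm i/q_l}-1}.
\]
All exponents of $F$ are in $J$. At a fixed, sufficiently large $\lambda_0$, the inverse of $F(\lambda_0)$ is bounded as $\rho\to0$.

Let $T\subseteq\{1,\ldots,40\}$ index a test sum. By the Chinese remainder theorem, there is an integer $s$ congruent to $1$ modulo $q_l$ for $l\in T$, and to $0$ modulo the other $q_l$. The root of unity $\omega_T=e^{2\pi\mathrm is/N}$ has $g_l(\omega_T)=1$ for $l\in T$ and $g_l(\omega_T)=0$ otherwise. Thus $F(\omega_T)=\sum_{l\in T}X_l$. Since the numbers $N/q_l$ are even, we also have $g_l(\pm1)=0$ and $F(\pm1)=0$.

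\emph{The approximate eigenpairs.} To every $N$th root of unity $\omega$ we assign a subspace $\mathcal E_\omega$.
\begin{itemize}
\item For $\omega=\pm1$, it is $\mathbb C^n$.
\item For $\omega=\omega_T$, it is the kernel of the test sum, with $C_5$ replaced by $D^2$ in the exceptional sum. Its dimension is $n-m$.
\item For all other $\omega$, it is the span of the last $n-2m$ coordinate vectors.
\end{itemize}
These subspaces depend continuously on $\rho\ge0$. At $\rho=0$, choose $n(N+1)+1$ vectors in $\mathcal E_\omega$ such that any $\dim\mathcal E_\omega$ of them are independent. For small $\rho>0$, project them onto $\mathcal E_\omega$, normalize them, and pair each with the eigenvalue $\omega$. As $n\le6mN$, this gives $N(n(N+1)+1)\le7N^3m\le p$ pairs. We repeat one pair until there are exactly $p$. The data are $(K,\kappa)$-bounded with $K$ and $\kappa$ independent of $\rho$, and
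\[
\|R\|_F=\mathcal O(\rho^{2^m}).
\]
It remains to rule out $\theta=o(\rho)$. Suppose that a polynomial $\tilde F=F+o(\rho)$, with exponents in $J$, has exact eigenpairs within $o(\rho)$ of the given ones.

\emph{The ranks are forced.} The polynomial $\det\tilde F$ does not vanish at $\lambda_0$. Hence the geometric multiplicities of the eigenvalues of $\tilde F$ sum to at most $n(N+1)$. Fix $\omega$, and group its $n(N+1)+1$ perturbed vectors according to their perturbed eigenvalues. If every group had fewer than $\dim\mathcal E_\omega$ members, every group would be independent, and this sum would be exceeded. So some group contains $\dim\mathcal E_\omega$ independent vectors. Its eigenvalue $\tilde\omega=\omega+o(\rho)$ satisfies
\begin{equation}\label{eq:ranks}
\rank\tilde F(\tilde\omega)\le n-\dim\mathcal E_\omega\le2m.
\end{equation}

\emph{The eigenvalues can only move together.} By \eqref{eq:ranks}, the common kernel of the $N$ matrices $\tilde F(\tilde\omega)$ has codimension at most $2mN<L$. It therefore contains unit vectors $x$ and $y$ supported on the second and on the third diagonal block, respectively. Coefficientwise,
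\[
x^*\tilde F(\lambda)x=\lambda^N-1+o(\rho),\qquad y^*\tilde F(\lambda)y=\lambda(\lambda^N-1)+o(\rho).
\]
These two polynomials are linearly independent, have degree at most $N+1$, and vanish at the $N$ distinct points $\tilde\omega$. They thus span the same space as $h$ and $\lambda h$, where $h(\lambda)=\prod_\omega(\lambda-\tilde\omega)$. In particular, both $h$ and $\lambda h$ have all exponents in $J$. The only $j$ with $j,j+1\in J$ are $0$ and $N$. Hence $h(\lambda)=\lambda^N-\gamma^N$, where $\gamma=1+o(\rho)$ is the root near $1$, and $\tilde\omega=\gamma\omega$ for all $\omega$.

The polynomial $\tilde F(\gamma\lambda)$ still has exponents in $J$ and is within $o(\rho)$ of $F$. We can therefore write
\[
\tilde F(\gamma\lambda)=\sum_{l=1}^{40}g_l(\lambda)\tilde X_l+B_0+\lambda B_1+(\lambda^N-1)(B_2+\lambda B_3),\qquad\tilde X_l=X_l+o(\rho).
\]
At $\omega=\pm1$, inequality \eqref{eq:ranks} gives $B_0\pm B_1=0$, so $B_0=B_1=0$. At $\omega=\omega_T$, it gives $\rank\sum_{l\in T}\tilde X_l\le m$ for every test sum. This contradicts Lemma~\ref{lem:rank}. We conclude that $\theta\ge c\rho$ for some $c>0$ and all small $\rho$, and so $\alpha_p(f)\le2^{-m}$.
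\end{proof}

\begin{remark}
The same bound holds for the exponentials $(e^{-j\lambda})_{j\in J}$. It suffices to substitute $e^{-\lambda}$ for $\lambda$ in the example, and to choose preimages of $\lambda_0$ and of the roots of unity.
\end{remark}

\section*{Conclusions}

We have studied how far the bounds of \cite{GR} can be freed of their condition number by allowing the eigenpairs to move. For bounded, uniformly regular matrix polynomials with all coefficients perturbed, this is possible at the price of a H\"older exponent of order $p^{-2}$, and no holomorphic split form with two or more independent terms does better. For invariant pairs of these polynomials the exponent is $1/p$. For one fixed lacunary split form, the exponent for eigenpairs decays at least exponentially in $p$.

All these statements concern small residuals at fixed $p$, and we have not tracked how the constants depend on $p$. For $p\ge4$, the two sides of Corollary~\ref{cor:order} differ by a factor of less than three, and the exact value remains open. We also do not know whether the exponent decays polynomially or exponentially for the delay family $(1,\lambda,e^{-\lambda})$, for which we have only the bound of Theorem~\ref{thm:lower}.

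\end{document}
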